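# Analysis of the Hidden Structure of the Variance in SVRG and a Nearly Optimal Acceleration Method for Strongly Convex Finite Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduced methods such as SVRG pay for every training instance, even when the instances are highly redundant. We ask how much of this cost can be saved when the redundancy is unknown and only gradients are observed. We measure redundancy by a profile $\sigma_0\ge\sigma_1\ge\cdots$, where $\sigma_r^2$ bounds the variance per unit of staleness that remains after regression on $r$ suitable features of the instances. For smooth sums of $n$ functions with a strongly convex average, we determine the dimension-free gradient complexity of every profile at relative error $\epsilon\le1/20$, up to a factor $n^{o(1)}\ln(2/\epsilon)$, provided the condition number is at least 4. This is done both under average smoothness and for convex, individually smooth losses. The upper bound is attained by a new method, AUDITVR, which is given neither the features nor the profile. The lower bound holds for all randomised algorithms. For convex losses with a hidden structure of constant rank, the cost at constant accuracy falls from $n+\sqrt{n\kappa}$ to $n^{o(1)}(n+\sqrt\kappa)$, where $\kappa$ is the condition number.

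## Introduction

Training a model on $n$ instances commonly leads to the problem

$$\min_{\omega\in\mathbb R^p}F(\omega),\qquad F(\omega)=\frac1n\sum_{i=1}^nf_i(\omega),\tag{1}$$

where any regulariser is included in the losses $f_i$. Let $F$ be $\mu$-strongly convex, let $L$ be the smoothness constant, and put $\kappa=L/\mu$.

SVRG (Johnson and Zhang 2013) computes a full gradient at a snapshot $\tilde\omega$ and corrects it by sampled differences $\nabla f_i(\omega)-\nabla f_i(\tilde\omega)$. The manuscript that motivates this work (Anonymous n.d.) studies the resulting variance through the staleness $\|\omega-\tilde\omega\|^2$. It also proposes SAMPLEVR, which estimates the snapshot gradient from a sample. Its experiments show that the best sampling parameter differs greatly between datasets, and the choice of that parameter is left open.

Behind this lies a general question: *which property of a dataset allows a few instances to stand in for all of them, and what does it cost to discover it?* Worst-case theory does not answer this. At constant accuracy it gives the complexity $n+\sqrt{n\kappa}$ for convex smooth losses, whether the instances are unrelated or nearly identical.

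The difficulty is that redundancy seen at one parameter need not hold at another. An instance may look like a copy of the others until the iterates enter a particular region. Checking an estimate costs a full gradient, so most estimates can never be checked. The contributions of this paper are as follows.

- We define the variance profile of a finite sum. Features nearly as good as the best $r$ features can be learned from about $r$ counterexamples, up to a logarithmic factor (Theorems 1 and 2).
- We propose AUDITVR, which traces each failed epoch to one faulty estimate using only $n^{o(1)}$ full gradients. On smooth sums with a strongly convex average, its expected cost is at most $n^{o(1)}\Gamma(\sigma)\ln(2/\epsilon)$, where $\Gamma$ is the explicit function in Equation 5 (Theorem 3).
- For every profile with $\kappa\ge4$, every randomised algorithm needs $\Omega(\Gamma(\sigma))$ gradients in sufficiently high dimension (Theorem 4).

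We first discuss earlier work and analyse the variance. We then present AUDITVR and evaluate it against the lower bound. The proofs of the theorems are in the support materials at the end.

## Related work

Sampled snapshots appear in SAMPLEVR, CHEAPSVRG (Shah et al. 2016) and SCSG (Lei and Jordan 2017). These methods sample uniformly and do not learn relations among the instances.

For convex smooth losses, Katyusha (Allen-Zhu 2017) costs $O((n+\sqrt{n\kappa})\ln(1/\epsilon))$. This is optimal in the worst case up to logarithms (Woodworth and Srebro 2016). Under average smoothness the corresponding rate is $n+n^{3/4}\sqrt\kappa$ (Allen-Zhu 2018; Zhou and Gu 2019), and the latter paper gives a lower bound for linear-span algorithms. Better rates are known when all Hessians are close to their average (Kovalev et al. 2022; Lin et al. 2023). In our terms, this is regression on a single known feature, the constant one.

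The closest earlier work exploits richer structure. Hofmann et al. (2015) and Allen-Zhu, Yuan, and Sridharan (2016) use neighbourhoods or clusters computed from the raw data. Jadbabaie, Makur, and Shah (2020; 2023) assume that the loss is smooth in low-dimensional data, and exploit interpolation or the resulting approximate low rank. Mirzasoleiman, Bilmes, and Leskovec (2020) select weighted subsets whose gradients approximate the full gradient. To our knowledge, no earlier work determines the complexity when the structure is arbitrary and must be learned from gradients.

Several of our tools are borrowed.

- The accelerated step is a variant of that of Monteiro and Svaiter (2013). Nested snapshots appear in Zhou, Xu, and Gu (2018), and the convex base case uses SARAH (Nguyen et al. 2017).
- The iterated sampled regression follows Krieg (2019), and the selection among repeated estimates is due to Nemirovsky and Yudin (1983).
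- The determinant potential is standard in online learning (Abbasi-Yadkori, Pál, and Szepesvári 2011). Extracting a witness from a failed accelerated run is in the spirit of Carmon et al. (2017).
- The lower bound assigns the links of a chain to random instances, as in Arjevani and Shamir (2017), and flattens the links near zero, as in Woodworth and Srebro (2016).

## Analysis of the variance with hidden features

### Framework

An algorithm repeatedly chooses $(i,\omega)$ and receives $f_i(\omega)$ and $\nabla f_i(\omega)$. Its cost is the number of these queries. A point $\omega$ is an *$\epsilon$-solution* if $F(\omega)-F_*\le\epsilon(F(0)-F_*)$, where $F_*=\min F$. Throughout, $n\ge3$.

**Assumption 1.** *$F$ is $\mu$-strongly convex, and $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2$ for all $x,y$.*

**Assumption 2.** *Each $f_i$ is convex and has an $L$-Lipschitz gradient.*

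The *general case* uses Assumption 1, and the *convex case* uses both assumptions. In either case $\nabla F$ is $L$-Lipschitz.

For $x\ne y$, let $D(x,y)$ be the $n\times p$ array with rows

$$D_i=\frac{\nabla f_i(x)-\nabla f_i(y)}{\|x-y\|}.$$

Write $\|D\|_n^2=\frac1n\sum_i\|D_i\|^2$ and $\bar D=\frac1n\sum_iD_i$. A *feature* is a vector in $\mathbb R^n$, with one entry per instance. For a subspace $V\subseteq\mathbb R^n$, let $P_V$ be the orthogonal projection onto $V$.

**Definition 1.** *A profile is a sequence $L=\sigma_0\ge\sigma_1\ge\cdots\ge\sigma_n=0$. A finite sum has profile $\sigma$ if, for each $r$, some subspace $V$ of dimension at most $r$ satisfies*

$$\|(I-P_V)D(x,y)\|_n\le\sigma_r\quad\text{for all }x\ne y.\tag{2}$$

This is not an extra assumption. Every sum satisfying Assumption 1 has a profile, and the smallest admissible $\sigma_1,\sigma_2,\dots$ are Kolmogorov-type widths of its gradient differences. If $V$ consists of the constant vectors, the square of the left side of Equation 2 is exactly the variance of the SVRG update divided by the staleness.

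### The analysis of the variance

Fix a threshold $\eta>0$ and an integer $\ell\ge3$ with $2^\ell\eta^2\ge L^2$. We say that $V$ *covers* $D$ if $\|(I-P_V)D\|_n\le\eta$. Algorithm 1 estimates $\nabla F(x)-\nabla F(y)$ by using $V$ to reduce the variance.

> **Algorithm 1** ESTIMATE$(x,y;V,\eta,k,\ell)$
>
> If $x=y$, return $0$. Otherwise let $D=D(x,y)$ and $d=\dim V$. Choose $U\in\mathbb R^{n\times d}$ with column span $V$ and $U^\top U=nI$. Let $u_i$ be its rows and $\bar u$ their mean.
>
> Produce $\ell$ independent copies of the following vector $Y$.
>
> 1. Set $C=0\in\mathbb R^{d\times p}$.
> 2. If $d>0$, repeat $\ell$ times: draw $2d$ indices independently with probabilities $\|u_i\|^2/(nd)$, and add $\frac12\sum_{i\text{ drawn}}u_i(D_i-C^\top u_i)^\top/\|u_i\|^2$ to $C$.
> 3. Draw $k$ indices independently and uniformly, and set $Y=C^\top\bar u+\frac1k\sum_{i\text{ drawn}}(D_i-C^\top u_i)$.
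>
> Select a copy $Y$ that is within $10\eta/\sqrt k$ of more than half of the copies, or any copy if there is none. Return $\|x-y\|Y$.

**Theorem 1.** *Algorithm 1 uses at most $2\ell(2d\ell+k)$ queries. If Assumption 1 holds and $V$ covers $D(x,y)$, each copy satisfies $\mathbb E\|Y-\bar D\|^2\le3\eta^2/k$. In that case, with probability at least $1-e^{-\ell/4}$, the output is within $15\eta\|x-y\|/\sqrt k$ of $\nabla F(x)-\nabla F(y)$.*

The subspace is learned as follows. Keep an $n\times n$ matrix $S$, initially zero, and let $V$ be the span of its eigenvectors with eigenvalues above $\eta^2$. An *update* takes an array $D=D(x,y)$ that $V$ does not cover, and adds $DD^\top/n$ to $S$.

**Theorem 2.** *Suppose that the sum has profile $\sigma$ and that $\sigma_r\le\eta/2$. However the pairs $(x,y)$ are chosen, there are at most $20\ell r$ updates, and $\dim V\le6\ell r$ at all times.*

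The update rule does not involve $r$, and the bounds do not involve $p$. It remains to find uncovered arrays cheaply whenever they obstruct progress.

## AUDITVR: a reduced variance method that learns its features

### Subproblems and the accelerated step

A *subproblem* $(m,y,g)$ consists of a modulus $m\ge\mu$, a snapshot $y$ and a vector $g$. Its objective is the $m$-strongly convex function $G$ with

$$\nabla G(x)=g+\nabla F(x)-\nabla F(y)+(m-\mu)(x-y).$$

A point $x$ is *valid* for the subproblem if

$$\|\nabla G(x)\|\le\tfrac m4\|x-y\|.\tag{3}$$

Full gradients at $x$ and $y$ suffice to test validity.

Let $M\ge4m$ and $\tau=\frac12\sqrt{m/M}$, and let $\mathrm{Grad}(\cdot)$ return an estimate of $\nabla G(\cdot)$. An *accelerated step* maps $(x,z)$ to $(x^+,z^+)$ by

$$\begin{aligned}v&=(x+\tau z)/(1+\tau),\\x^+&=\text{a proposed solution of the subproblem }(M,v,\mathrm{Grad}(v)),\\z^+&=(1-\tau)z+\tau x^+-\tfrac\tau m\,\mathrm{Grad}(x^+).\end{aligned}\tag{4}$$

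### The algorithm

The following parameters depend only on $n$:

$$b=\left\lceil e^{\sqrt{\ln n\,\ln\ln n}}\right\rceil,\quad\theta=\frac1{65b},\quad N=\left\lceil8b\ln\frac{2n^2}{\theta^2}\right\rceil,\quad\bar H=\lceil\log_b2n\rceil.$$

Let $\ell$ be the least integer with $2^\ell\ge(975bn^2)^2$ and $e^{\ell/4}\ge18\ell N^{\bar H}$.

The method runs in stages. Each stage has a parameter $B\ge B_0=\max\{2,\sqrt\kappa/n\}$, and its level $h$ uses

$$m_h=\mu B^2b^{2h},\qquad k_h=\lceil n/b^h\rceil,\qquad\eta_h=\theta m_h\sqrt{k_h}/15.$$

Thus $m_h\ge L/n^2$, $2^\ell\eta_h^2\ge L^2$ and $m_{\bar H}\ge4L$. The depth is $H=\bar H$ in the general case. In the convex case it is $H=\min\{h\ge1:m_hk_h\ge L\}\le\bar H$.

Let $E_0(x,y)=\nabla F(x)-\nabla F(y)$, computed exactly. Each level $1\le j<H$ keeps its own matrix $S_j$ and subspace $V_j$, with threshold $\eta_j$, and uses

$$E_j(x,y)=\text{ESTIMATE}(x,y;V_j,\eta_j,k_j,\ell).$$

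An evaluation of $E_j$ is *accurate* if its error is at most $\theta m_j\|x-y\|$. Evaluations of $E_0$, and evaluations with $x=y$, are always accurate.

> **Algorithm 2** SOLVE$(h,y,g)$
>
> Put $m=m_h$ and $j=\min\{h,H-1\}$. Define $\mathrm{Grad}(x)=g+E_j(x,y)+(m-\mu)(x-y)$.
>
> - If $h<H$, start from $x=z=y$ and make $N$ accelerated steps with $M=m_{h+1}$ and $x^+=\text{SOLVE}(h+1,v,\mathrm{Grad}(v))$. Return $x$.
> - If $h=H$ in the general case, return $y-g/m$.
> - If $h=H$ in the convex case, start from $(x,\gamma)=(y,g)$ and make $4\ell$ rounds. A round computes $x'=\text{SARAH}(m,x,\gamma)$ and $\gamma'=\mathrm{Grad}(x')$, and replaces $(x,\gamma)$ by $(x',\gamma')$ if $\|\gamma'\|\le\|\gamma\|$. Return $x$.

Here SARAH$(m,x_0,v_0)$ uses the learning rate $\alpha=1/(65(L+m))$. It returns the last point after $\lceil5/(\alpha m)\rceil$ iterations of

$$x_{t+1}=x_t-\alpha v_t,\qquad v_{t+1}=v_t+\nabla f_{i_t}(x_{t+1})-\nabla f_{i_t}(x_t)+(m-\mu)(x_{t+1}-x_t),$$

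where the indices $i_t$ are independent and uniform.

The calls of SOLVE form a tree. An internal call returns a valid point whenever its own estimates are accurate and its children return valid points (Lemma 2). A failure can therefore be traced along one branch, although the whole tree is far too large to check.

An *audit* starts at an invalid root. At the current call it evaluates all $n$ gradients at $y$ and at every point that this call passed to Grad. This determines the accuracy of the call's estimates and the validity of its children. Then:

- If some evaluation $E_j(x,y)$ was inaccurate, the audit picks one, updates $S_j$ if $V_j$ does not cover $D(x,y)$, and stops.
- Otherwise it moves to an invalid child, or stops if the call is a leaf.

> **Algorithm 3** AUDITVR
>
> **Require:** $L$, $\mu$, $\epsilon$, and which of the two cases applies.
>
> For $B=B_0,2B_0,4B_0,\dots$, run the following stage.
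>
> 1. Set every $S_j=0$ and set $x=z=0$.
> 2. Make $\lceil4B\ln(2/\epsilon)\rceil$ accelerated steps with $G=F$, $m=\mu$, $M=m_0$ and $\mathrm{Grad}=\nabla F$. Obtain each $x^+$ by repeating *attempts* until one is valid. An attempt runs SOLVE$(0,v,\nabla F(v))$, tests the result, and audits it if it is invalid.
> 3. Abandon the stage as soon as some $S_j$ has had more than $20\ell B$ updates or some $\dim V_j$ exceeds $6\ell k_j$.
>
> Return $x$ from the first completed stage.

To state the complexity, define

$$c(k,s)=\begin{cases}k^{3/4}\sqrt{s/\mu}&\text{in the general case},\\\min\{k^{3/4}\sqrt{s/\mu},\ \sqrt{k\kappa}\}&\text{in the convex case},\end{cases}$$

and

$$\Gamma(\sigma)=\min_{1\le r\le n}\big\{nr+c(n,\sigma_r)\big\}+\max_{0\le k<n}c(k+1,\sigma_k).\tag{5}$$

**Theorem 3.** *In either case, for $0<\epsilon<1$, AUDITVR stops almost surely and its output is an $\epsilon$-solution. For every profile $\sigma$ of the sum, its expected number of queries is at most*

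$$\exp\!\big(C\sqrt{\ln n\,\ln\ln n}\big)\,\Gamma(\sigma)\,\ln\frac2\epsilon,$$

*where $C$ is an absolute constant.*

The first term of $\Gamma$ is a tradeoff. Each feature costs one pass over the data to learn, and the variance left after $r$ features is handled at the usual accelerated rate. The second term is the cost of optimising once the features are available.

## Performance evaluation

### Comparison with all randomised algorithms

Our evaluation is theoretical. The next theorem shows that both terms of $\Gamma$ are necessary, even for an algorithm that is told the profile.

**Theorem 4.** *In either case, let $\sigma$ be any profile with $L\ge4\mu$. Suppose that a randomised algorithm makes at most $T$ queries. Suppose also that it returns a $\frac1{20}$-solution with probability at least $2/3$ on every sum in that case with profile $\sigma$, in every dimension. Then $T\ge\Gamma(\sigma)/380$.*

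No restriction is placed on the query points or on how indices are chosen. By Markov's inequality, a bound of the same order holds for the expected cost of algorithms that are always correct.

### Rates for particular profiles

Table 1 evaluates Equation 5. For the last row, the two parts of the first term balance at $r\asymp(\kappa/\sqrt n)^{1/(2+s)}$. If this value exceeds $n$, the second term dominates. The maximum in the second term is attained at $k=0$ or $k=n-1$. This gives

$$\Gamma_s=n+n\left(\frac\kappa{\sqrt n}\right)^{1/(2+s)}+\big(1+n^{3/4-s/2}\big)\sqrt\kappa.$$

**Table 1:** The order of $\Gamma(\sigma)$. The constants in the last row may depend on $s>0$.

| $\sigma_j$ for $1\le j<n$ | General case | Convex case |
|---|---|---|
| $L$ | $n+n^{3/4}\sqrt\kappa$ | $n+\sqrt{n\kappa}$ |
| $\delta$ | $n+n^{3/4}\sqrt{\delta/\mu}+\sqrt\kappa$ | $n+\min\{n^{3/4}\sqrt{\delta/\mu},\sqrt{n\kappa}\}+\sqrt\kappa$ |
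| $L$ for $j<r$, then $0$ | $\min\{nr,\,n+n^{3/4}\sqrt\kappa\}+r^{3/4}\sqrt\kappa$ | $\min\{nr,\,n+\sqrt{n\kappa}\}+\sqrt{r\kappa}$ |
| $L(j+1)^{-s}$ | $\Gamma_s$ | $\min\{\Gamma_s,\,n+\sqrt{n\kappa}\}$ |

The first row recovers the classical rates. The bound for AUDITVR therefore never exceeds them by more than a factor $n^{o(1)}$.

The third row covers losses that are unknown linear combinations of $r$ unknown functions. This includes $r$ groups of identical instances with unknown membership. For constant $r$ and $\kappa\ge n^2$, the gain over the Katyusha bound is $n^{1/2-o(1)}$.

The last row covers smooth dependence on unobserved data. Suppose that $\nabla f_i(\omega)=g(\omega,\xi_i)$ with $\xi_i\in[0,1]^d$. Suppose also that $\xi\mapsto(g(x,\xi)-g(y,\xi))/\|x-y\|$ has Hölder norm of order $a$ at most $L$, for all $x\ne y$. Piecewise Taylor polynomials on $t^d$ cubes give $O(t^d)$ features with error $O(Lt^{-a})$. Hence $\sigma_r=O(Lr^{-a/d})$, with constants depending on $a$ and $d$. The upper bound with $s=a/d$ then applies without knowledge of $\xi_i$, $a$ or $d$. In the convex case, $\Gamma_s$ is polynomially smaller than $\sqrt{n\kappa}$ when $s>1/2$ and $\kappa$ exceeds $n^{1+1/s}$ by a power of $n$.

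## Conclusion

For smooth finite sums with a strongly convex average and $\kappa\ge4$, the variance profile determines the dimension-free gradient complexity up to a factor $n^{o(1)}\ln(2/\epsilon)$. In each of the two cases, one method attains this complexity for all profiles by learning from its own failures.

The result concerns queries only. AUDITVR stores $n\times n$ matrices and the transcript of an attempt, and its subpolynomial factor is large. It improves on the classical rates only for ill-conditioned problems, with $\kappa>\sqrt n$ in the general case and $\kappa>n$ in the convex case. We make no claim about its practical speed.

## References

Abbasi-Yadkori, Y.; Pál, D.; and Szepesvári, C. 2011. Improved algorithms for linear stochastic bandits. In *NeurIPS*.

Allen-Zhu, Z. 2017. Katyusha: The first direct acceleration of stochastic gradient methods. In *STOC*.

Allen-Zhu, Z. 2018. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. In *ICML*.

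Allen-Zhu, Z.; Yuan, Y.; and Sridharan, K. 2016. Exploiting the structure: Stochastic gradient methods using raw clusters. In *NeurIPS*.

Anonymous. n.d. Analysis of the variance reduction in SVRG and a new acceleration method. Manuscript.

Arjevani, Y., and Shamir, O. 2017. Oracle complexity of second-order methods for finite-sum problems. In *ICML*.

Carmon, Y.; Duchi, J. C.; Hinder, O.; and Sidford, A. 2017. "Convex until proven guilty": Dimension-free acceleration of gradient descent on non-convex functions. In *ICML*.

Hofmann, T.; Lucchi, A.; Lacoste-Julien, S.; and McWilliams, B. 2015. Variance reduced stochastic gradient descent with neighbors. In *NeurIPS*.

Jadbabaie, A.; Makur, A.; and Shah, D. 2020. Gradient-based empirical risk minimization using local polynomial regression. arXiv:2011.02522.

Jadbabaie, A.; Makur, A.; and Shah, D. 2023. Federated optimization of smooth loss functions. *IEEE Transactions on Information Theory*.

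Johnson, R., and Zhang, T. 2013. Accelerating stochastic gradient descent using predictive variance reduction. In *NeurIPS*.

Kovalev, D.; Beznosikov, A.; Borodich, E.; Gasnikov, A.; and Scutari, G. 2022. Optimal gradient sliding and its application to distributed optimization under similarity. arXiv:2205.15136.

Krieg, D. 2019. Optimal Monte Carlo methods for $L^2$-approximation. *Constructive Approximation* 49.

Lei, L., and Jordan, M. I. 2017. Less than a single pass: Stochastically controlled stochastic gradient. In *AISTATS*.

Lin, D.; Han, Y.; Ye, H.; and Zhang, Z. 2023. Stochastic distributed optimization under average second-order similarity: Algorithms and analysis. In *NeurIPS*.

Mirzasoleiman, B.; Bilmes, J.; and Leskovec, J. 2020. Coresets for data-efficient training of machine learning models. In *ICML*.

Monteiro, R. D. C., and Svaiter, B. F. 2013. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization* 23(2).

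Nemirovsky, A. S., and Yudin, D. B. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Nguyen, L. M.; Liu, J.; Scheinberg, K.; and Takáč, M. 2017. SARAH: A novel method for machine learning problems using stochastic recursive gradient. In *ICML*.

Shah, V.; Asteris, M.; Kyrillidis, A.; and Sanghavi, S. 2016. Trading-off variance and complexity in stochastic gradient descent. arXiv:1603.06861.

Woodworth, B., and Srebro, N. 2016. Tight complexity bounds for optimizing composite objectives. In *NeurIPS*.

Zhou, D., and Gu, Q. 2019. Lower bounds for smooth nonconvex finite-sum optimization. arXiv:1901.11224.

Zhou, D.; Xu, P.; and Gu, Q. 2018. Stochastic nested variance reduction for nonconvex optimization. In *NeurIPS*.

## Support materials

### Proof of Theorem 1

Each row of $D$ costs two queries, which gives the cost bound.

Let $C_*=U^\top D/n$, so that $UC_*=P_VD$. By orthogonality,

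$$\|D-UC\|_n^2=\|(I-P_V)D\|_n^2+\|C-C_*\|_F^2.$$

Given $C$, one iteration of step 2 adds a matrix with mean $U^\top(D-UC)/n=C_*-C$. Its $2d$ summands are independent, and each has second moment at most $\|D-UC\|_n^2/(4d)$. Hence the new matrix $C^+$ satisfies

$$\mathbb E\|D-UC^+\|_n^2\le\eta^2+\tfrac12\mathbb E\|D-UC\|_n^2.$$

After $\ell$ iterations this quantity is at most $2\eta^2+2^{-\ell}L^2\le3\eta^2$. The same bound is immediate if $d=0$.

Given $C$, the vector $Y$ has mean $\bar D$ and variance at most $\|D-UC\|_n^2/k$. This proves the variance bound.

By Markov's inequality, a copy is farther than $5\eta/\sqrt k$ from $\bar D$ with probability below $1/8$. By Hoeffding's inequality, more than half of the copies lie within that distance, except with probability at most $e^{-2\ell(3/8)^2}\le e^{-\ell/4}$. When they do, each of them qualifies for selection. Every qualifying copy is within $10\eta/\sqrt k$ of one of them, and so within $15\eta/\sqrt k$ of $\bar D$. ∎

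### Proof of Theorem 2

If $r=0$, every array is covered and there are no updates. Let $r\ge1$, and let $W$ be an $r$-dimensional subspace satisfying Equation 2. Put $\Lambda=\ln\det(I+S/\eta^2)$.

An update multiplies the determinant by $\det(I+D^\top(S+\eta^2I)^{-1}D/n)$. The eigenvalues of $S$ on $V^\perp$ are at most $\eta^2$, so this factor is at least

$$1+\tfrac1n\operatorname{tr}\big(D^\top(S+\eta^2I)^{-1}D\big)\ge1+\frac{\|(I-P_V)D\|_n^2}{2\eta^2}>\frac32.$$

After $J$ updates, therefore, $\Lambda\ge0.4J$.

The compression of $S$ to $W$ has trace at most $JL^2$. Its compression to $W^\perp$ has trace at most $J\eta^2/4$. The determinant of a positive definite matrix is at most the product of the determinants of its two diagonal blocks (Fischer's inequality). Using also the concavity of the logarithm,

$$\Lambda\le r\ln\Big(1+\frac{JL^2}{r\eta^2}\Big)+\frac J4\le r\ln\Big(1+\frac Jr\Big)+r\ln(1+2^\ell)+\frac J4.$$

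Now $\ln(1+t)\le t/20+3$ and $\ln(1+2^\ell)\le\ell$. It follows that $0.1J\le r(3+\ell)$, so $J\le20\ell r$.

Finally, $V\cap W^\perp$ has dimension at least $\dim V-r$. The quadratic form of $S$ exceeds $\eta^2$ on its unit vectors. The trace bound on $W^\perp$ then gives $\dim V\le r+J/4\le6\ell r$. ∎

### Proof of Theorem 3

For a subproblem $(m,y,g)$ with objective $G$ and minimiser $x_*$, put

$$R=\|y-x_*\|,\qquad\Phi(x,z)=G(x)-G(x_*)+\tfrac m2\|z-x_*\|^2.$$

If $\|\nabla G(x)\|\le mR/5$, then $\|x-x_*\|\le R/5$, and so $\|x-y\|\ge4R/5$. Thus

$$\|\nabla G(x)\|\le mR/5\quad\Longrightarrow\quad x\text{ is valid}.\tag{6}$$

Also, $\nabla G$ is $(L+m)$-Lipschitz, and $L+m\le2n^2m$ for every modulus used by SOLVE.

**Lemma 1.** *In an accelerated step, let $e$ and $e'$ be the errors of $\mathrm{Grad}(v)$ and $\mathrm{Grad}(x^+)$. Write $\Phi=\Phi(x,z)$ and $\Phi^+=\Phi(x^+,z^+)$. If $x^+$ is valid for $(M,v,\mathrm{Grad}(v))$, then*

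$$\Phi^++\frac{\|\nabla G(x^+)\|^2}{4M}\le\Big(1-\frac\tau2\Big)\Phi+\frac{2\tau}m\big(\|e\|^2+\|e'\|^2\big).$$

*Proof.* Let $\gamma=\nabla G(x^+)$ and $s=v-x^+$. Validity says that $\|\gamma+e-(M-m)s\|\le M\|s\|/4$. Since $m\le M/4$, we get $\|\gamma-Ms\|\le M\|s\|/2+\|e\|$. Therefore

$$\langle\gamma,x^+-v\rangle=\frac{\|\gamma-Ms\|^2-\|\gamma\|^2-M^2\|s\|^2}{2M}\le\frac{2\|e\|^2-\|\gamma\|^2}{2M}.\tag{7}$$

Let $z^\circ=(1-\tau)z+\tau x^+-\tau\gamma/m$. Expanding the square and using convexity of the squared norm gives

$$\begin{aligned}\tfrac m2\|z^\circ-x_*\|^2\le{}&(1-\tau)\tfrac m2\|z-x_*\|^2+\tau\Big[\tfrac m2\|x^+-x_*\|^2-\langle\gamma,x^+-x_*\rangle\Big]\\&+\tau(1-\tau)\langle\gamma,x^+-z\rangle+\tfrac{\tau^2}{2m}\|\gamma\|^2.\end{aligned}$$

By strong convexity the bracket is at most $G(x_*)-G(x^+)$. Add $G(x^+)-G(x_*)$ to both sides. Then use $G(x^+)\le G(x)+\langle\gamma,x^+-x\rangle$ and $x+\tau z=(1+\tau)v$ to obtain

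$$\Phi(x^+,z^\circ)\le(1-\tau)\Phi+(1-\tau^2)\langle\gamma,x^+-v\rangle+\frac{\|\gamma\|^2}{8M}.$$

By Equation 7 and $\tau\le1/4$, the right side is at most $(1-\tau)\Phi+\|e\|^2/M-\|\gamma\|^2/(4M)$.

Since $z^+=z^\circ-\tau e'/m$, Young's inequality gives

$$\Phi^+\le(1+\tau/2)\,\Phi(x^+,z^\circ)+2\tau\|e'\|^2/m.$$

The lemma follows because $(1+\tau/2)(1-\tau)\le1-\tau/2$ and $2/M=8\tau^2/m\le2\tau/m$. ∎

**Lemma 2.** *A call of SOLVE with $h<H$ returns a valid point if its own estimates are accurate and all its children return valid points.*

*Proof.* Both $\|x-x_*\|^2$ and $\|z-x_*\|^2$ are at most $2\Phi/m$. Hence $\|v-y\|^2\le2R^2+4\Phi/m$. Likewise, $\|x^+-y\|^2\le2R^2+4\Phi^+/m$. By accuracy, the error term in Lemma 1 is at most $8\tau\theta^2(mR^2+\Phi+\Phi^+)$. Since $8\theta^2\le1/8$, rearranging gives

$$\Phi^++\frac{\|\nabla G(x^+)\|^2}{4M}\le\Big(1-\frac\tau4\Big)\Phi+9\tau\theta^2mR^2.$$

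Initially $\Phi\le(L+m)R^2\le2n^2mR^2$, and here $\tau=1/(2b)$. After $N$ steps the left side is therefore at most $37\theta^2mR^2$. As $M=b^2m$, the output satisfies

$$\|\nabla G(x)\|\le\sqrt{148}\,b\theta mR\le mR/5.$$

Now apply Equation 6. ∎

In the convex case, call a round of a leaf *good* if the gradient of the subproblem $(m,x,\gamma)$ at $x'$ has norm at most $\|\gamma\|/2$.

**Lemma 3.** *In the general case, every leaf returns a valid point. In the convex case, a leaf has at least $\ell$ good rounds with probability at least $1-e^{-\ell/2}$. If it does, and its estimates are accurate, it returns a valid point.*

*Proof.* In the general case $m\ge4L$. The output $x=y-g/m$ satisfies $\nabla G(x)=\nabla F(x)-\nabla F(y)-\mu(x-y)$. The function $F-\frac\mu2\|\cdot\|^2$ is convex and $L$-smooth, so this vector has norm at most $L\|x-y\|$. Equation 3 follows.

In the convex case, consider one run of SARAH and write $\Delta_t=v_{t+1}-v_t$. Co-coercivity of the gradient of $f_i+\frac{m-\mu}2\|\cdot\|^2$ gives

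$$\langle v_t,\Delta_t\rangle\le-65\|\Delta_t\|^2.$$

Strong convexity gives $\mathbb E_t\langle v_t,\Delta_t\rangle\le-\alpha m\|v_t\|^2$, where $\mathbb E_t$ conditions on the past. Using each inequality once,

$$\mathbb E\|v_{t+1}\|^2\le(1-\alpha m)\mathbb E\|v_t\|^2-64\,\mathbb E\|\Delta_t\|^2.$$

Consequently the final $\mathbb E\|v_t\|^2$ and the sum $\sum_t\mathbb E\|\Delta_t\|^2$ are both at most $\|v_0\|^2/64$.

The gradient of the subproblem $(m,x_0,v_0)$ at $x_t$ differs from $v_t$ by the martingale $\sum_{s<t}(\mathbb E_s\Delta_s-\Delta_s)$. Its root mean square at the output is thus at most $\|v_0\|/4$. Each round is therefore good with conditional probability at least $1/2$. Hoeffding's inequality gives the stated probability.

Now assume that the estimates are accurate, and put $A=\theta mR$. Since $\|x-y\|\le R+\|\nabla G(x)\|/m$, every computed pair $(x,\gamma)$ satisfies

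$$\|\gamma-\nabla G(x)\|\le A+\theta\|\nabla G(x)\|.\tag{8}$$

In particular, this error is at most $(A+\theta\|\gamma\|)/(1-\theta)$.

In a good round, $\|\nabla G(x')\|\le\|\gamma\|/2+\|\gamma-\nabla G(x)\|$. Applying Equation 8 also to $(x',\gamma')$, and using $\theta\le1/130$, gives

$$\|\gamma'\|\le\tfrac23\|\gamma\|+3A.$$

So $(\|\gamma\|-9A)_+$ never increases, and it contracts by $2/3$ in each good round. Initially $\|\gamma\|\le2n^2mR=130bn^2A$, while $(3/2)^\ell\ge2^{\ell/2}\ge975bn^2$. After $\ell$ good rounds, $\|\gamma\|\le10A$. Equation 8 then gives $\|\nabla G(x)\|\le12A\le mR/5$, and Equation 6 applies. ∎

We now prove the theorem.

**Correctness.** In a completed stage, every outer step uses exact gradients and a point whose validity was tested. Lemma 1 applies with $e=e'=0$ and $\tau=1/(2B)$. Initially $\Phi\le2(F(0)-F_*)$. After $\lceil4B\ln(2/\epsilon)\rceil$ steps, $x$ is an $\epsilon$-solution.

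**Cost of an attempt.** Every attempt starts with $\dim V_j\le6\ell k_j$, so an evaluation of $E_j$ costs $O(\ell^3k_j)$. For $j<H$ we have $b^j<2n$, and so $k_j\le3n/b^j$. The costs are as follows.

- The calls at level $h<H$ make $2N^{h+1}$ evaluations of $E_h$ in total.
- In the convex case, each of the $N^H$ leaves makes $4\ell$ evaluations of $E_{H-1}$. It also runs SARAH $4\ell$ times, at a cost of $O(1+L/m_H)=O(k_H)$ per run.
- The test and the audit cost $O((HN+\ell)n)$.

An attempt therefore costs $O(Qn)$, where $Q=\bar H\ell^4b(N/b)^{\bar H}$. We have $N/b=O(\ln n)$ and $\bar H\le1+\ln(2n)/\ln b$. These give $\ell=O(\ln n)$ and

$$Q=\exp\big(O(\sqrt{\ln n\,\ln\ln n})\big).$$

**Cost of a stage.** Call an attempt *unlucky* if some estimate of a covered array is inaccurate, or if some leaf in the convex case has fewer than $\ell$ good rounds.

The subspaces are fixed while SOLVE runs, and each estimate uses fresh randomness. There are at most $8\ell N^H$ estimates and $N^H$ leaves. By Theorem 1 and Lemma 3, an attempt is unlucky with conditional probability at most $9\ell N^He^{-\ell/4}\le1/2$.

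Consider an invalid attempt that is not unlucky. By Lemmas 2 and 3, its audit reaches an inaccurate estimate. The array of that estimate is not covered, so an update occurs.

Each attempt thus completes an outer step or makes an update with conditional probability at least $1/2$. A stage contains at most $\lceil4B\ln(2/\epsilon)\rceil+20H\ell B+1$ such attempts. Its expected cost, including the exact gradients of the outer steps, is therefore

$$O\big(Q\bar H\ell\,nB\ln(2/\epsilon)\big).\tag{9}$$

**The last stage.** We claim that a stage with $Bn\ge45\sqrt b\,\Gamma$ is never abandoned, where $\Gamma=\Gamma(\sigma)$.

Let $r$ attain the minimum in Equation 5. Then $r\le\Gamma/n\le B$. Fix $1\le h<H$, and put $k=k_h$ and $r_h=\min\{r,k\}$. Since $b^h\ge n/k$,

$$m_h\ge\mu(Bn)^2/k^2.\tag{10}$$

We first show that

$$k^{3/4}\sqrt{\sigma_{r_h}/\mu}\le\Gamma.\tag{11}$$

If $r\le k$, use $c(n,\sigma_r)\le\Gamma$. If $k<r$, use $c(k+1,\sigma_k)\le\Gamma$. This proves Equation 11 in the general case.

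In the convex case, $h<H$ implies $m_hk<L$. Equation 10 then gives $\sqrt{k\kappa}>Bn>\Gamma$. The minimum defining the relevant value of $c$ must therefore be attained by its first entry, and Equation 11 follows again.

Equations 10 and 11 give

$$\frac{\eta_h}2=\frac{m_h\sqrt k}{1950b}\ge\frac{\mu(Bn)^2}{1950b\,k^{3/2}}\ge\frac{\mu\Gamma^2}{k^{3/2}}\ge\sigma_{r_h}.$$

By Theorem 2, level $h$ has at most $20\ell r_h\le20\ell B$ updates, and $\dim V_h\le6\ell r_h\le6\ell k_h$. This proves the claim.

Since $\Gamma\ge\max\{n,\sqrt\kappa\}$, we have $B_0\le2\Gamma/n$. The values of $B$ in all executed stages thus sum to at most $180\sqrt b\,\Gamma/n$. Summing Equation 9 over these stages proves the theorem. ∎

### Proof of Theorem 4

**Lemma 4.** *Let $1\le q\le n$, $K\ge1$ and $\min\{q-1,K\}\le k<n$ be integers with $c(q,\sigma_k)\ge9qK$. Then an algorithm as in Theorem 4 has $T>qK/16$.*

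*Proof.* **Construction.** Partition the instances into groups $I_1,\dots,I_q$, each of size at least $n/(2q)$. Draw $j_1,\dots,j_K$ independently and uniformly from $\{1,\dots,q\}$. Independently, draw a uniformly random orthonormal family $u_0,\dots,u_K$ in $\mathbb R^p$.

Put $a_t=u_{t-1}-u_t$, $\delta=4\mu K^2$ and $[\omega]=\sqrt{1+\|\omega\|^2}$. Define

$$\psi_t(\omega)=\tfrac12\big(\langle a_t,\omega\rangle-\zeta[\omega]\big)_+^2,$$

$$f_i(\omega)=\mu\|\omega\|^2-\beta\langle u_0,\omega\rangle+\delta\sum_{t:\,i\in I_{j_t}}\frac n{|I_{j_t}|}\psi_t(\omega).$$

We choose $\beta>0$ below, then $\zeta\in(0,1]$ small enough, and then $p$ large enough. The average is

$$F(\omega)=\mu\|\omega\|^2-\beta\langle u_0,\omega\rangle+\delta\sum_{t=1}^K\psi_t(\omega).$$

**The assumptions and the profile.** The function $[\omega]$ has gradient of norm at most 1 and Hessian of norm at most $1/[\omega]$. Integrating the derivative of $\nabla\psi_t$ along a segment gives, with $v=x-y$,

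$$\nabla\psi_t(x)-\nabla\psi_t(y)=\chi_t\langle a_t,v\rangle a_t+e_t,\qquad0\le\chi_t\le1,\quad\|e_t\|\le6\zeta\|v\|.$$

The matrix with columns $a_t$ has operator norm at most 2. So if $6\zeta K\le0.2$,

$$\Big(\sum_{j=1}^q\Big\|\sum_{t:\,j_t=j}\big(\nabla\psi_t(x)-\nabla\psi_t(y)\big)\Big\|^2\Big)^{1/2}\le4.2\|v\|.$$

The contribution of the functions $\psi_t$ to $D(x,y)$ therefore has $\|\cdot\|_n$-norm at most $4.2\delta\sqrt{2q}\le6\delta\sqrt q$. The hypothesis implies $\sigma_k\ge81\mu K^2\sqrt q$, so this norm is at most $\sigma_k/2$. The remaining contribution has identical rows of norm $2\mu\le L/2$.

Thus $\|D\|_n\le L$, and the constant vectors leave a residual of at most $\sigma_k$. Moreover, the columns of every array $D$ lie in the span of the constant vector and the indicators of $I_{j_1},\dots,I_{j_K}$. This span has dimension at most $\min\{q,K+1\}\le k+1$. Hence the sum has profile $\sigma$.

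If $12q\delta K\zeta\le\mu$, every $f_i$ is $\mu$-strongly convex. Its gradient has Lipschitz constant at most $2\mu+8.4q\delta$. In the convex case the hypothesis also gives $L\ge81\mu qK^2$, so this constant is at most $L$. The required assumptions hold in both cases.

**The last direction is needed.** First set $\zeta=0$, and use the coordinates $x_t=\langle u_t,\omega\rangle$. Define $x_K^*=1$, and recursively

$$x_{t-1}^*=x_t^*+\frac{2\mu}\delta\sum_{s=t}^Kx_s^*.$$

Put $\beta=2\mu\sum_{s=0}^Kx_s^*$. Direct differentiation shows that $\sum_tx_t^*u_t$ minimises $F$.

The sequence $x_t^*$ decreases, and $x_0^*\le1+\mu K(K+1)x_0^*/\delta\le1+x_0^*/2$. Hence $1\le x_t^*\le2$. The nonlinear part of $F$ is homogeneous of degree two, so

$$F(0)-F_*=\beta x_0^*/2\le4\mu(K+1).$$

For any $\omega$, put $d_t=x_t-x_t^*$. Summing the Bregman divergences of the terms of $F$ gives

$$F(\omega)-F_*\ge\mu\sum_{t=0}^Kd_t^2+\frac\delta2\sum_{t=1}^K(d_{t-1}-d_t)_+^2.$$

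Suppose that $x_K=0$, so that $d_K=-1$. If every $d_t\le-1/2$, the first term is at least $\mu(K+1)/4$. Otherwise $\sum_t(d_{t-1}-d_t)_+\ge1/2$, and the second term is at least $\delta/(8K)\ge\mu(K+1)/4$. In both situations the relative error is at least $1/16$.

For every $\zeta$, all points with $F(\omega)\le F(0)=0$ lie in the ball of radius $\beta/\mu$. On this ball, $F$ differs by $O(\zeta)$ from its version with $\zeta=0$, and that version is Lipschitz. The constants do not depend on $p$. We can therefore fix $\zeta>0$, independently of $p$, so that no point with $|\langle u_K,\omega\rangle|\le\zeta[\omega]/2$ is a $\frac1{20}$-solution.

**The last direction is unlikely to be found.** Suppose that $T\le qK/16$, and fix the random seed of the algorithm.

Consider an idealised oracle with a counter $t$, initially 0. On a query $(i,\omega)$, it increases $t$ by one if $t<K$ and $i\in I_{j_{t+1}}$. It then answers using $f_i$ with all terms $\psi_s$, $s>t$, deleted.

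Condition on $j_1,\dots,j_K$. The event that the counter equals $t$ before a given query depends only on $u_0,\dots,u_t$. On this event, so does the query point $\omega$. Given these vectors, each $u_s$ with $s>t$ is uniform on the unit sphere of their orthogonal complement. Thus $\mathbb E\langle u_s,\omega\rangle^2\le\|\omega\|^2/(p-K)$. The same holds for the output.

By Markov's inequality and a union bound, with probability at least $1-4K(T+1)/(\zeta^2(p-K))$, every query point and the output satisfy

$$|\langle u_s,\omega\rangle|<\zeta[\omega]/2\quad\text{for all }s>t,$$

where $t$ is the counter when the point is chosen. Choose $p$ so that this probability exceeds $0.9$.

On this event, every $\psi_s$ with $s\ge t+2$ vanishes near the query point. The term $\psi_{t+1}$ is included in the answer whenever it belongs to $f_i$. The true and idealised runs therefore coincide, and the algorithm can succeed only if the counter reaches $K$.

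Now condition instead on all the $u_s$ and on $j_1,\dots,j_t$. After the $t$-th increase of the counter, the groups queried in the idealised run follow a fixed sequence until $I_{j_{t+1}}$ is hit. The next increase therefore comes within $q/4$ queries with probability at most $1/4$. Call such an increase *quick*.

The expected number of quick increases is at most $K/4$. Reaching $K$ within $qK/16$ queries requires at least $3K/4$ of them, which has probability at most $1/3$.

Averaged over the instance and the seed, the success probability is thus at most $1/3+0.1<2/3$. This is a contradiction. ∎

We now bound $n$ and the two terms of $\Gamma$ in terms of $T$.

**The number of instances.** Take $p=1$ and $f_i(\omega)=\mu\omega^2-n\xi\mathbf 1_{\{i=j\}}\omega$, with a uniform index $j$ and an independent uniform sign $\xi$. This sum satisfies both assumptions and has profile $\sigma$. A $\frac1{20}$-solution must have sign $\xi$. With $T\le n/4$ queries, $j$ is found with probability at most $1/4$, so the success probability is at most $5/8$. Hence $n<4T$.

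**The second term.** For $0\le k<n$, take $q=k+1$ and $K=\lfloor c(q,\sigma_k)/(9q)\rfloor$. Lemma 4 gives $qK\le16T$, and this also holds if $K=0$. Therefore

$$c(k+1,\sigma_k)\le9q(K+1)\le144T+9n.$$

**The first term.** Let $r\ge1$ be the least integer with $c(n,\sigma_r)<9nr$. It exists because $\sigma_n=0$. If $r\ge2$, Lemma 4 with $q=n$ and $K=k=r-1$ gives $n(r-1)\le16T$. This is trivial if $r=1$. Therefore

$$nr+c(n,\sigma_r)\le10nr\le160T+10n.$$

Adding the two bounds gives $\Gamma(\sigma)\le304T+19n\le380T$. ∎
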